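\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\kk}{\boldsymbol{\kappa}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\BB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Energy Cost of Learning the Left Eigenvector Over Noisy Row-Stochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
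Row-stochastic optimization methods correct the imbalance of a directed graph by learning the left eigenvector $\rr$ of the weight matrix. The recent R-Xi-row algorithm does so under noise, using signals that grow without bound. We ask how much transmit energy the task requires, and determine the answer with its exact constant. For $n$ agents, unknown weights, Gaussian noise of variance $\sigma^2$ and energy $E$, the local minimax squared error of the gradient scaling is asymptotic to $\sigma^2n\|\rr\|^2\bar h^2\chi^2/E$. Here $\bar h$ is the average hitting time of the network, and $\chi$ is an explicit factor that equals one exactly for reversible weights and never exceeds $8(1+\ln n)$. A distributed algorithm with bounded signals attains this limit, whereas R-Xi-row with polynomial gains has error at least of order $E^{-1/2}$ on generic networks. A simple return-time recursion attains the order $1/E$ without decaying gains. We also find the exact constant when the topology is known, and show that it can be exponentially smaller.
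\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} tasks in learning, estimation and control require $n$ agents, each holding a private objective $f_i$, to solve
\begin{equation}\label{problem}
\min_{\mathbf{x}\in\mathbb{R}^d}\ \frac1n\sum_{i=1}^n f_i(\mathbf{x})
\end{equation}
by exchanging messages over a directed graph. If the agents do not know their out-degrees, they mix what they receive with a row-stochastic matrix $W$. Such mixing weights $f_i$ by the entry $r_i$ of the left Perron eigenvector of $W$. The Xi-row family of methods removes this bias by estimating $r_i$ online and multiplying the $i$th gradient by a gain $\kappa_i\approx1/(nr_i)$ \cite{mai,xi,frsd}. With exact communication the estimate is cheap. It converges geometrically, and the skewness $\max_ir_i/\min_ir_i$ enters the near-optimal complexity bounds of \cite{liang} only through its logarithm.

Noise changes the picture. Robust Push--Pull methods recover the exact solution under persistent noise \cite{wangbasar}, with mean square rate $\OO(k^{-1+\epsilon})$ \cite{vra}. However, they use column-stochastic weights as well, and the eigenvector estimates in \cite{wangbasar} are exchanged without noise. Wang, Wang and Cao \cite{source} recently treated the purely row-stochastic case with noise on every message. Their algorithm, R-Xi-row, keeps injecting the initial vectors into the eigenvector recursion until they outgrow the accumulated noise, and then normalizes. It recovers the correct gains when the noise in that recursion is bounded.

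The transmitted estimates in R-Xi-row therefore diverge. Since additive noise can always be overcome by louder signals, a rate per iteration does not measure the difficulty of the task. This suggests a question that, to our knowledge, has not been posed: \emph{how much transmit energy is needed to learn the gradient scaling, and which property of the network sets the price?} In this paper we answer it as follows.

1) We determine the local minimax error, with its exact constant, over all adaptive and nonlinear protocols, including centralized ones. A distributed algorithm whose signals lie in $[-1,1]$ attains it (Theorem~\ref{thm:exact}). The optimal order is $1/E$ for energy $E$. On generic networks, R-Xi-row cannot do better than $E^{-1/2}$ with any of its polynomial gains (Proposition~\ref{prop:rxi}).

2) We evaluate the constant (Theorem~\ref{thm:value}). For unknown topology it is given by the nuclear norm of the centered matrix of hitting times. We prove that this norm is within a factor $\OO(\log n)$ of $n$ times the average hitting time, for every directed network, and that the logarithm is necessary. For known topology the constant is polynomial in $n$ and the inverse link weights. The two cases can differ by an exponential factor.

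3) We give a linear recursion that produces the gains directly, with bounded power and mean square error $\OO(1/k)$ after $k$ steps. It needs no decaying gain, no safeguard and no bound on the noise beyond its variance (Theorem~\ref{thm:return}). A nonasymptotic lower bound matches it up to a polynomial in $n$ (Theorem~\ref{thm:finite}). In particular, a network that mixes in constant time can require energy exponential in $n$.

Hitting times are known to govern the steady-state disagreement of noisy consensus with reversible weights \cite{jo}. That result evaluates one fixed iteration, while ours is a limit for all protocols. Stationary probabilities have also been estimated from sampled walks \cite{los,wk}, an observation model with no counterpart of transmit energy. Our proofs draw on classical tools: perturbation formulas for stationary distributions \cite{schweitzer,chomeyer}, the van Trees inequality \cite{gill}, and optimal experimental design \cite{pukelsheim}.

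Section~\ref{sec:problem} sets up the model and examines R-Xi-row. Section~\ref{sec:alg} describes the two algorithms, and Section~\ref{sec:analysis} proves the upper and lower bounds. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} $\one$ is the all-ones vector, $\one_j$ is the $j$th unit vector, and $P=I-\frac1n\one\one^\top$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm, the sum of the singular values. $X^+$ is the Moore--Penrose inverse and $\succeq$ is the semidefinite order. Logarithms of vectors and the relation $\le$ act entrywise. Constants in $\OO(\cdot)$ may depend on $n$, the noise level and the reference network, except where growth in $n$ is being discussed.

\section{Problem Statement}\label{sec:problem}
This section defines the learning task and shows that the estimator of R-Xi-row is limited to the order $E^{-1/2}$.

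\subsection{Problem Formulation}
Let $\VV=\{1,\dots,n\}$ with $n\ge2$. In the $t$th \emph{use} of the network, each agent $j$ sends a scalar $u_{j,t}$, and agent $i$ receives the noisy mixing state of \cite{source},
\begin{equation}\label{channel}
\hat u_{i,t}=\sum_{j=1}^nW_{ij}u_{j,t}+e_{i,t}.
\end{equation}
A vector message takes one use per coordinate.

\begin{assumption}[Network assumption]\label{ass:net}
$W$ is nonnegative and primitive, with $W\one=\one$. The agents know $n$, their own indices, and sets $S_i\ni i$ such that $W_{ij}=0$ for $j\notin S_i$.
\end{assumption}

Let $\mathcal W_S$ be the set of such matrices. The topology is \emph{unknown} if $S_i=\VV$ for all $i$. It is \emph{known} if each $S_i$ consists of $i$ and its in-neighbors. Let $\rr>0$ satisfy $\rr^\top W=\rr^\top$ and $\rr^\top\one=1$, and put $R=\operatorname{diag}(\rr)$.

\begin{assumption}[Noise assumption]\label{ass:noise}
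The variables $e_{i,t}$ are independent, with mean zero and variance at most $\sigma^2$.
\end{assumption}

A \emph{protocol} makes a fixed finite number of uses and outputs gains $\kk\in\mathbb R^n$. Each input $\uu_t$, and the output, is a measurable function of all earlier receptions and of a random seed independent of the noise. These functions do not depend on $W$. The protocol is \emph{distributed} if each agent uses only its own receptions. Its \emph{energy} is $\EE\sum_t\|\uu_t\|^2$.

Thus $W$ is accessible only through \eqref{channel}. The estimators in \cite{mai,xi,frsd,source} all use $W$ in this way, and the restriction is unavoidable when the mixing takes place in the channel.

A method with gains $\kk$ seeks a zero of $\sum_ir_i\kappa_i\nabla f_i$, so a common factor in the gains is harmless. We therefore define the \emph{scaling error}
\begin{equation}\label{loss}
D(\kk,W)=\min_{c\in\mathbb R}\frac1n\sum_{i=1}^n(cr_i\kappa_i-1)^2=\frac{\|PR\kk\|^2}{\|R\kk\|^2},
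\end{equation}
with $D=1$ at $\kk=0$. It satisfies $D\le1$ and $D\le\delta^2$, where $\delta=\max_i|nr_i\kappa_i-1|$ is the error measure of \cite{source}.

The error $D$ has a direct meaning for \eqref{problem}. Let $\kk>0$ and $f_i(x)=\frac12(x-\theta_i)^2$. The solution of the scaled problem differs from the true one by $(PR\kk)^\top\boldsymbol\theta/\rr^\top\kk$. Over all data with $\frac1n\|P\boldsymbol\theta\|^2\le1$, the largest squared difference is exactly $D/(1-D)$.

Finally, let $H_{ij}$ be the expected time for the Markov chain with transition matrix $W$ to reach $j$ from $i$, with $H_{ii}=0$. Write
\[
\bar h=\frac1{n^2}\sum_{i,j}H_{ij},\qquad h=\max_{i,j}H_{ij}\ge1.
\]
The mean return time to $j$ is $1/r_j$ by Kac's formula \cite{kac}. Conditioning on the first step then gives the standard identity
\begin{equation}\label{kac}
(I-W)H=\one\one^\top-R^{-1}.
\end{equation}

\subsection{Tuning the Decaying Gains of R-Xi-row Is Not Enough}
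In R-Xi-row, agent $i$ stores and transmits the $i$th row of a matrix $Y_k$. With $Y_0=I$ and noise matrices $\Xi_k$, the update is
\begin{equation}\label{rxi}
Y_{k+1}=(1-\lambda_k)Y_k+\lambda_k(WY_k+\Xi_k)+\gamma_kI.
\end{equation}
After $k$ steps, the gain is $\kappa_{i,k}=[Y_k\one]_i/(n[Y_k]_{ii})$, provided that $[Y_k]_{ii}$ exceeds a fixed threshold. The polynomial gains of \cite{source} are
\begin{equation}\label{gains}
\lambda_k=\frac{c_\lambda}{(k+1)^p},\quad\gamma_k=\frac{c_\gamma}{(k+1)^q},\quad0<q<p<1,
\end{equation}
with $c_\lambda\in(0,1]$ and $c_\gamma>0$.

\begin{proposition}\label{prop:rxi}
Let the noise be i.i.d.\ with mean zero, positive variance and finite fourth moment. Suppose that $H^\top\rr$ is not a multiple of $\one$. For any gains \eqref{gains}, there is $c>0$ such that, for all large $k$,
\[
\EE D(\kk_k,W)\ge cE_k^{-1/2},\qquad E_k=\sum_{l<k}\EE\|Y_l\|_F^2.
\]
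\end{proposition}
\begin{proof}
See Appendix~\ref{app:rxi}.
\end{proof}

The hypothesis on $H^\top\rr$ excludes only networks in which all agents take equally long to reach from stationarity. The proof identifies the obstruction. Repeated injection creates a bias proportional to $\gamma_k/\lambda_k$, and a larger $\lambda_k$ reduces it only by admitting more noise.

\section{The Proposed Algorithms}\label{sec:alg}
We give two algorithms. The first is a direct replacement for \eqref{rxi}. The second is more elaborate and attains the optimal constant.

\subsection{Return-Time Recursion}
Since $1/r_i$ is a mean return time, it can be computed without first estimating $r_i$. Algorithm~\ref{alg:return} runs the fixed-point iteration for \eqref{kac} through the noisy network and averages the iterates, in the manner of \cite{pj}.

\begin{algorithm}[t]
\caption{Return-time recursion (agent $i$)}\label{alg:return}
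\begin{algorithmic}[1]
\State \textbf{Input:} any amplitude $a>0$, common to all agents.
\State \textbf{Initialize:} $\mathbf y_{i,0}=0\in\mathbb R^n$.
\For{$k=0,1,\dots$}
\State Send $\mathbf y_{i,k}$ with its $i$th entry replaced by zero.
\State Receive the noisy mixing state $\hat{\mathbf y}_{i,k}$.
\State $\mathbf y_{i,k+1}\gets\hat{\mathbf y}_{i,k}+a\one$.
\State $\kappa_{i,k+1}\gets\frac1{na(k+1)}\sum_{l=0}^{k}[\mathbf y_{i,l}]_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Matched Probing}
Define
\[
\LL=R(I-W),\qquad M=\LL^+.
\]
The left and right kernels of $\LL$ are both spanned by $\one$. Hence $\LL M=M\LL=P$ and $M=PMP$. By \eqref{kac}, $\LL HP=-P$. Multiplying by $M$ gives the known relation \cite{golnari} between $M$ and hitting times, in the form
\begin{equation}\label{MH}
M=-PHP,\qquad\tr M=n\bar h.
\end{equation}

Let $P_i$ be the orthogonal projector onto the vectors that are supported on $S_i$ and sum to zero. These are the directions in which row $i$ of $W$ is uncertain. For $G\succ0$, put $G_i=P_iGP_i$ and
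\begin{align}
\Phi_W(G)&=\frac1n\sum_{i=1}^nr_i^2\tr\big(M^\top G_i^+M\big),\label{Phi}\\
C_S(W)&=\inf\{\Phi_W(G):G\succ0,\ \tr G=1\}.\label{CS}
\end{align}
The matrix $G$ describes how the energy is divided among input directions. The function $\Phi_W$ is nonincreasing in the semidefinite order and homogeneous of degree $-1$.

An estimate of $W$ may have negative entries. We call a matrix with unit row sums \emph{regular} if it has a unique left fixed vector with sum one, and this vector is positive. The definitions of $\rr$, $\LL$, $M$, $\Phi$ and $C_S$ apply to every regular matrix.

Given a budget $E$, set
\[
m=\lceil\sqrt E\,\rceil,\qquad\tau=m^{-1/4},\qquad N=\lfloor E-E^{2/3}\rfloor.
\]
Algorithm~\ref{alg:probe} uses two subroutines.

\emph{Reading a vector $\uu$.} The agents send $\uu$ in nine blocks of $m$ uses. Each agent takes the median of its nine block averages. This is the median-of-means estimator \cite{ny}.

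\emph{Announcing a number.} The number is clipped to $[-2,2]$, rounded to a multiple of $1/E$, and encoded by a fixed number $\OO(\log E)$ of bits. For each bit, the sender starts out marked if the bit is one, and no other agent is marked. The indicator vector of the currently marked agents is then read $n-1$ times. An agent becomes marked once its reading is at least $\tau$. At the end, the marked agents decode one and the others decode zero.

\begin{algorithm}[t]
\caption{Matched probing}\label{alg:probe}
\begin{algorithmic}[1]
\State \textbf{Pilot.} Read $\one_1,\dots,\one_n$. Each agent $i$ announces its reading of $\one_j$ for $j\in S_i\setminus\{i\}$. Form $W^{\rm p}$ from these entries, with zeros outside $S$ and unit row sums.
\State \textbf{Design.} By a common rule, choose $G\succ0$ with $\tr G=1$ and $\Phi_{W^{\rm p}}(G)\le(1+\tau)C_S(W^{\rm p})$. Use $G=I/n$ if $W^{\rm p}$ is not regular.
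\State \textbf{Probe.} Send each column of $U=G^{1/2}$ a total of $N$ times. Agent $i$ collects its $n$ averages in $\bar\uu_i$ and computes
\[
\tilde{\mathbf w}_i=\one_i+G_i^+U(\bar\uu_i-U\one_i).
\]
\State \textbf{Report.} Each agent $i$ announces $[\tilde{\mathbf w}_i]_j$ for $j\in S_i\setminus\{i\}$. Form $W^{\rm f}$ as in Step 1.
\State \textbf{Output.} Let $\hat W=W^{\rm f}$ if $\|W^{\rm f}-W^{\rm p}\|_F\le\sqrt\tau$, and $\hat W=W^{\rm p}$ otherwise. Return $\kappa_i=1/(nr_i(\hat W))$, or $\kappa_i=1$ if $\hat W$ is not regular.
\end{algorithmic}
\end{algorithm}

Each agent carries out Algorithm~\ref{alg:probe} with its own decoded copies of the announced numbers. It needs neither $\sigma$ nor any spectral information. All signals lie in $[-1,1]$, because $\sum_lU_{il}^2=G_{ii}\le1$.

\begin{remark}[Comparison with existing methods]
Algorithm~\ref{alg:return} exchanges $n$ scalars per agent and step, as \eqref{rxi} does, but never divides by a noisy quantity. Resetting the diagonal after each mixing step also appears in the PULM protocol \cite{pulm}. There it steers noiseless time-varying mixing to the uniform average, and no eigenvector is estimated. Our lower bounds concern the cost of learning the gains. They do not constrain methods that avoid the gains, or agents that know their rows of $W$ in advance.
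\end{remark}

\section{Convergence Analysis}\label{sec:analysis}
\subsection{Proof Sketch and Notations}
Lemma~\ref{lem:pert} linearizes the scaling error in terms of the error in $W$. Lemma~\ref{lem:vt} uses this to bound the error of every protocol from below by the value of \eqref{CS}. Theorem~\ref{thm:exact} shows that Algorithm~\ref{alg:probe} meets the bound. Theorem~\ref{thm:value} evaluates the constant by means of a singular value inequality, Lemma~\ref{lem:weak}. Theorems~\ref{thm:return} and~\ref{thm:finite} then treat finite budgets.

Put $\psi(W)=P\log\rr(W)$. For $W_0\in\mathcal W_S$, define
\begin{align*}
\BB_\rho&=\{W\in\mathcal W_S:\|W-W_0\|_F\le\rho\},\\
\mathcal R(E,\rho)&=\inf\sup_{W\in\BB_\rho}\EE D(\kk,W).
\end{align*}
The infimum runs over all protocols whose energy is at most $E$ for every $W\in\BB_\rho$. These protocols may depend on $W_0$ and $\rho$.

\subsection{Supporting Lemmas}
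\begin{lemma}\label{lem:pert}
All matrices with unit row sums in a small neighborhood of $W_0$ are regular. Uniformly over two such matrices $W$ and $W'=W+\Delta$, the following hold.

a) If $\kk>0$ and $\mathbf x=P\log(R\kk)$ is small, then $D(\kk,W)=\frac1n\|\mathbf x\|^2(1+\OO(\|\mathbf x\|))$.

b) $\psi(W')-\psi(W)=M^\top\Delta^\top\rr+\OO(\|\Delta\|^2)$. The gains $\kappa_i'=1/(nr_i')$ satisfy
\[
D(\kk',W)=\tfrac1n\|M^\top\Delta^\top\rr\|^2+\OO(\|\Delta\|^3).
\]

c) $r_i'M'=r_iM(I+\OO(\|\Delta\|))$. Uniformly in $G\succ0$,
\begin{gather*}
\Phi_{W'}(G)=(1+\OO(\|\Delta\|))\Phi_W(G),\\
\textstyle\sum_i\tr G_i^+=\OO(\Phi_W(G)).
\end{gather*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pert}.
\end{proof}

\begin{lemma}\label{lem:vt}
Let the noise be i.i.d.\ with a continuously differentiable density $\phi$ and finite Fisher information $J=\int_{\phi>0}(\phi')^2/\phi$. For every small $\rho>0$ there is $c_\rho<\infty$ such that, for all $E$,
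\[
\mathcal R(E,\rho)\ge(1-\OO(\rho))\frac{C_S(W_0)}{JE+c_\rho}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:vt}.
\end{proof}

Lemma~\ref{lem:vt} allows compactly supported densities, so it also applies to bounded noise of the kind assumed in \cite{source}. The next lemma is purely about Markov chains. Singular values of nonreversible generators were studied in \cite{chatterjee}, where the smallest nonzero one serves as a spectral gap. We need to control all of them.

\begin{lemma}\label{lem:weak}
For every primitive row-stochastic $W$, the singular values $s_1\ge\dots\ge s_{n-1}>0$ of $M$ satisfy
\[
s_k\le\frac{8\tr M}{k},\qquad k=1,\dots,n-1.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

\subsection{Exact Asymptotic Error}
\begin{theorem}[Exact energy cost]\label{thm:exact}
Let Assumptions~\ref{ass:net} and~\ref{ass:noise} hold, and fix $W_0\in\mathcal W_S$.

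a) For small $\rho$ and all large $E$, uniformly over $W\in\BB_\rho$, Algorithm~\ref{alg:probe} has energy at most $E$ and
\[
\EE D(\kk,W)\le\frac{\sigma^2C_S(W)}{E}+\OO(E^{-17/16}).
\]

b) If the noise is $\mathcal N(0,\sigma^2)$, then
\[
\lim_{\rho\to0}\,\liminf_{E\to\infty}E\,\mathcal R(E,\rho)=\sigma^2C_S(W_0).
\]
The same holds with $\limsup$ in place of $\liminf$, and also when only distributed protocols are allowed.
\end{theorem}

\begin{proof}
\textbf{Step 1:} The subroutines. The error of a reading is the median of nine averages of noise. It has magnitude at least $\tau$ only if five of these averages do. By Chebyshev's inequality, this has probability at most
\[
\binom95\Big(\frac{\sigma^2}{m\tau^2}\Big)^5=\OO(E^{-5/4}).
\]
There are $\OO(\log E)$ readings, on a fixed schedule. Let $\mathcal A$ be the event that all their errors are smaller than $\tau$. Then $\PP(\mathcal A^c)=\OO(E^{-5/4}\log E)$, and $\mathcal A$ depends only on the noise during readings.

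For small $\rho$ and large $E$, every link of $W_0$ has weight at least $2\tau$ in every $W\in\BB_\rho$. On $\mathcal A$, a zero bit marks nobody, while for a one bit each reading carries the marks across all these links. Hence all announcements are decoded correctly, and $\|W^{\rm p}-W\|_F=\OO(\tau)$. Lemma~\ref{lem:pert}c) gives
\begin{equation}\label{nearopt}
\Phi_W(G)\le(1+\OO(\tau))C_S(W)\quad\text{on }\mathcal A.
\end{equation}

The readings cost $\OO(\sqrt E\log E)$ in total. Probing costs $N\tr G=N$ on $\mathcal A$ and at most $nN$ otherwise. The energy is therefore at most $E$ for large $E$.

\textbf{Step 2:} The probing error. Condition on the noise during all readings, and suppose that $\mathcal A$ holds. Let $\mathbf w_i^\top$ be row $i$ of $W$. Then $\bar\uu_i=U\mathbf w_i+\bxi_i$, where the $\bxi_i$ are independent and centered, with covariance at most $(\sigma^2/N)I$.

Since $\mathbf w_i-\one_i$ lies in the range of $P_i$, we have $G_i^+G(\mathbf w_i-\one_i)=\mathbf w_i-\one_i$. Thus $\tilde{\mathbf w}_i-\mathbf w_i=G_i^+U\bxi_i$, which has covariance at most $(\sigma^2/N)G_i^+$. Let $\Delta$ have these errors as its rows. By independence, \eqref{nearopt} and Lemma~\ref{lem:pert}c),
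\begin{gather}
\tfrac1n\EE\|M^\top\Delta^\top\rr\|^2\le(1+\OO(\tau))\frac{\sigma^2C_S(W)}N,\label{main}\\
\EE\|\Delta\|_F^2=\OO(1/E).\label{second}
\end{gather}

\textbf{Step 3:} The output. If $W^{\rm f}$ is accepted, then $\|W^{\rm f}-W\|_F=\OO(\sqrt\tau)$. So no entry was clipped, and $W^{\rm f}=W+\Delta+\OO(1/E)$. Lemma~\ref{lem:pert}b) yields
\[
D\le\tfrac1n\|M^\top\Delta^\top\rr\|^2+\OO\big(\sqrt\tau\,\|\Delta\|_F^2+\sqrt\tau/E\big).
\]
If $W^{\rm f}$ is rejected and $E$ is large, then $\|\Delta\|_F\ge\sqrt\tau/2$. By \eqref{second} this has probability $\OO(1/(\tau E))$, and in this case $D=\OO(\tau^2)$. On $\mathcal A^c$ we use $D\le1$. Adding the three contributions, and using \eqref{main} and $\sqrt\tau\le E^{-1/16}$, proves a).

For b), $C_S$ is continuous by Lemma~\ref{lem:pert}c), so a) gives the upper bound with a distributed protocol. Lemma~\ref{lem:vt} with $J=\sigma^{-2}$ gives the lower bound.
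\end{proof}

We now express the constant in terms of the network.

\begin{theorem}[Value of the constant]\label{thm:value}
a) If the topology is unknown, then
\begin{equation}\label{closed}
C_S(W)=\frac{\|\rr\|^2\|PHP\|_*^2}{n}=n\|\rr\|^2\,\bar h^2\,\chi^2,
\end{equation}
where $\chi=\|M\|_*/\tr M$ satisfies $1\le\chi\le8(1+\ln n)$. Moreover, $\chi=1$ if and only if $W$ is reversible, that is, $r_iW_{ij}=r_jW_{ji}$ for all $i,j$.

b) If the topology is known, then
\[
C_S(W)\le\frac n4\sum_{i\ne l:\,W_{il}>0}\frac1{W_{il}^2}.
\]
\end{theorem}

\begin{proof}
a) Here every $G_i$ equals $X=PGP$, and $\tr X\le1$. Since $M=X^{1/2}(X^+)^{1/2}M$, the Cauchy--Schwarz inequality gives
\[
\|M\|_*^2\le\tr X\cdot\tr(M^\top X^+M)\le\frac{n\,\Phi_W(G)}{\|\rr\|^2}.
\]
Conversely, $G_*=(MM^\top)^{1/2}/\|M\|_*$ has trace one and range $\one^\perp$, and $\tr(M^\top G_*^+M)=\|M\|_*^2$. For $\eta>0$, the design $(G_*+\eta I/n)/(1+\eta)$ is therefore within a factor $1+\eta$ of the lower bound. With \eqref{MH}, this proves \eqref{closed}.

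Summing Lemma~\ref{lem:weak} over $k$ gives $\chi\le8(1+\ln n)$. Also $\tr M\le\|M\|_*$, with equality exactly when $M$ is symmetric and positive semidefinite. This holds exactly when $\LL$ is symmetric, because a symmetric Laplacian is positive semidefinite. Symmetry of $\LL$ is reversibility.

b) We use the Markov chain tree theorem \cite{at}; see \cite{ocinneide} for related entrywise sensitivity bounds. The theorem states that $r_j$ is proportional to $\Theta_j$, the sum over spanning trees directed toward $j$ of the product of their edge weights. A link $(i,l)$ occurs at most once in each product, so
\[
0\le\frac{\partial\log\Theta_j}{\partial W_{il}}\le\frac1{W_{il}}\quad\text{for all }j.
\]
We have $\psi=P\log\boldsymbol\Theta$, and a vector with entries in $[0,c]$ has squared norm at most $nc^2/4$ after centering. Applying Lemma~\ref{lem:pert}b) in the direction $\one_i(\one_l-\one_i)^\top$ gives
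\[
r_i^2\|M^\top(\one_l-\one_i)\|^2\le\frac n{4W_{il}^2}.
\]
Finally, $\Phi_W(I/n)=\sum_ir_i^2\|P_iM\|_F^2$. The quantity $\|P_iM\|_F^2$ is the sum of squared distances of the rows of $M$ indexed by $S_i$ from their mean. It is at most the sum of their squared distances from row $i$, which proves b).
\end{proof}

\begin{remark}[Reading the formula]
The three factors in \eqref{closed} have separate meanings. Imbalance contributes $n\|\rr\|^2\in[1,n]$. The difficulty of reaching the agents contributes $\bar h^2$. Nonreversibility contributes $\chi^2$, which is at most of order $\ln^2n$. For unknown topology, the design in the proof of a), with $\eta=\tau$, implements Step~2 of Algorithm~\ref{alg:probe} in closed form.
\end{remark}

\subsection{Nonasymptotic Bounds}
The budget at which Theorem~\ref{thm:exact} takes effect depends on $W$. The next two results hold for every budget.

\begin{theorem}[Return-time recursion]\label{thm:return}
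Under Assumptions~\ref{ass:net} and~\ref{ass:noise}, Algorithm~\ref{alg:return} satisfies, for all $j\in\VV$ and $k\ge1$,
\begin{equation}\label{mse}
\EE(nr_j\kappa_{j,k}-1)^2\le\frac{\sigma^2\|\rr\|^2}{a^2k}+\frac{(1+h)^2}{k^2},
\end{equation}
and $\kappa_{j,k}\to1/(nr_j)$ almost surely. Each step has energy at most $\sum_{i,j}(a^2H_{ij}^2+\sigma^2H_{ij})$.

In particular, for $\varepsilon\in(0,1]$, the choices $a=\sigma/\sqrt h$ and $k=\lceil3h/\varepsilon\rceil$ give $\EE D\le\varepsilon$ with energy at most $8n^2\sigma^2h^2/\varepsilon$.
\end{theorem}

\begin{proof}
Fix $j$, and let $\mathbf c_k$ collect the $j$th entries of $\mathbf y_{1,k},\dots,\mathbf y_{n,k}$. With $Q=W(I-\one_j\one_j^\top)$ and noise vectors $\bxi_k$, we have $\mathbf c_{k+1}=Q\mathbf c_k+a\one+\bxi_k$. Hence
\begin{equation}\label{ck}
\mathbf c_k=\sum_{l<k}Q^{k-1-l}(a\one+\bxi_l).
\end{equation}
By irreducibility, $Q$ has spectral radius less than one. So \eqref{kac} gives
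\begin{equation}\label{green}
\sum_{l\ge0}Q^l\one=H\one_j+\one_j/r_j.
\end{equation}
Since $r_j\one_j^\top=\rr^\top(I-Q)$, summing \eqref{ck} telescopes to
\[
nr_j\kappa_{j,k}=\frac1{ak}\sum_{l<k}\rr^\top(I-Q^{k-1-l})(a\one+\bxi_l).
\]
From $0\le Q\le W$ we get $0\le\rr^\top Q^l\le\rr^\top$. The variance of the right-hand side is thus at most $\sigma^2\|\rr\|^2/(a^2k)$. By \eqref{green}, its mean is within $(1+h)/k$ of one. This proves \eqref{mse}.

The entries of $Q^l$ lie in $[0,1]$, so $\|\one_i^\top Q^l\|^2\le\one_i^\top Q^l\one$. For $i\ne j$, \eqref{ck} and \eqref{green} show that $[\mathbf c_k]_i$ has mean in $[0,aH_{ij}]$ and variance at most $\sigma^2H_{ij}$. Agent $j$ sends zero in this coordinate, so the energy bound follows.

The same argument gives $\sup_k\EE\|\mathbf c_k\|^2<\infty$, and hence $\mathbf c_k/k\to0$ almost surely. Now
\[
nr_j\kappa_{j,k}=1+\frac1{ak}\Big(\sum_{l<k}\rr^\top\bxi_l-\rr^\top\mathbf c_k\Big),
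\]
which tends to one by Kolmogorov's strong law.

For the last claim, \eqref{mse} is at most $\varepsilon/3+4\varepsilon^2/9\le\varepsilon$. There are at most $4h/\varepsilon$ steps, each of energy at most $2n^2\sigma^2h$.
\end{proof}

\begin{remark}[Efficiency and use in optimization]\label{rem:eff}
For fixed $a$, the product of energy and error in Algorithm~\ref{alg:return} is asymptotically at most $(1+\sigma^2/a^2)\sigma^2\|\rr\|^2\|H\|_F^2$. Averaging $H_{ij}\le H_{il}+H_{lj}$ over $l$ gives $h\le2n\bar h$, so $\|H\|_F^2\le2n^3\bar h^2$. The recursion is therefore within a factor $2n^2(1+\sigma^2/a^2)$ of the optimum for unknown topology, on every network.

The almost sure analysis in \cite{source} uses two properties of the gains: their convergence, and $\sum_k\alpha_k\delta_k^2<\infty$ for the step sizes $\alpha_k$. Since $\EE\delta_k^2=\OO(1/k)$, Algorithm~\ref{alg:return} has both whenever $\sum_k\alpha_k^2<\infty$, even for unbounded noise.
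\end{remark}

\begin{theorem}[Lower bound for every budget]\label{thm:finite}
Let the topology be unknown and the noise be $\mathcal N(0,\sigma^2)$. Let $W$ be primitive and row-stochastic with largest hitting time $h$, and let $E>0$. There are two primitive row-stochastic matrices, entrywise within $1/(2h)$ of $W$ and with hitting times at most $2h$, with the following property. Every protocol with energy at most $E$ on both has, on one of them,
\[
\EE D\ge\frac1{1024\,n}\min\Big\{1,\frac{2\sigma^2h^2}{nE}\Big\}.
\]
\end{theorem}

\begin{proof}
Choose $l,j$ with $H_{lj}=h$, and put $\nu=\min\{1/(2h),\sigma/\sqrt{2nE}\}$. For $i\in\{l,j\}$, let
\[
W^{(i)}=(1-\nu)W+\nu\one\one_i^\top.
\]
This chain follows $W$, but restarts at $i$ with probability $\nu$ at each step. The mean time until it either reaches a given target or restarts is at most $h$. The restart comes first with probability at most $\nu h\le1/2$. Its largest hitting time $h'$ thus obeys $h'\le h+h'/2$, so $h'\le2h$.

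The left eigenvector of $W^{(i)}$ is $\nu\one_i^\top\sum_{k\ge0}(1-\nu)^kW^k$. Let $T_v$ be the hitting time of $v$ under $W$. The strong Markov property gives
\begin{equation}\label{ppr}
r^{(i)}_v=\EE_i\big[(1-\nu)^{T_v}\big]\,r_v^{(v)},\qquad i,v\in\{l,j\}.
\end{equation}
For the chain started at $l$,
\[
\EE\frac{T_j(T_j+1)}2=\sum_{k\ge0}\EE(T_j-k)_+\le h\sum_{k\ge0}\PP(T_j>k)=h^2.
\]
Hence $\EE_l(1-\nu)^{T_j}\le1-\nu h+\nu^2h^2\le1-\nu h/2$. Also $r^{(j)}_l\le r^{(l)}_l$ by \eqref{ppr}. Therefore
\begin{equation}\label{cross}
\frac{r_j^{(l)}\,r_l^{(j)}}{r_j^{(j)}\,r_l^{(l)}}\le1-\frac{\nu h}2.
\end{equation}

Let $\beta=\nu h/8$, and suppose that some $\kk$ has $D<\beta^2/n$ for both matrices. Then there are constants $c_l,c_j$ with $|c_ir_v^{(i)}\kappa_v-1|<\beta$ for $i,v\in\{l,j\}$. The left side of \eqref{cross} would exceed $(1-\beta)^2/(1+\beta)^2\ge1-4\beta$, a contradiction. So the two events $\{D(\kk,W^{(i)})<\beta^2/n\}$ are disjoint.

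By the chain rule, the Kullback--Leibler divergence between the two laws of the seed and all receptions is
\[
\frac{n\nu^2}{2\sigma^2}\EE\sum_t(u_{l,t}-u_{j,t})^2\le\frac{n\nu^2E}{\sigma^2}\le\frac12.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of the two matrices, $D\ge\beta^2/n$ therefore has probability at least $1/4$. This gives $\EE D\ge\nu^2h^2/(256n)$, as claimed.
\end{proof}

For $\varepsilon<1/(1024n)$, Theorems~\ref{thm:return} and~\ref{thm:finite} show that the energy needed for error $\varepsilon$ is $\sigma^2h^2/\varepsilon$, up to factors of order $n^2$ on either side.

\section{Numerical Examples}\label{sec:examples}
The values below are obtained from the formulas above, and no simulation is involved.

\emph{Complete graph.} For $W=\frac1n\one\one^\top$, we have $n\|\rr\|^2=1$, $\bar h=n-1$ and $\chi=1$. Hence $C_S=(n-1)^2$.

\emph{Directed ring.} Let each agent put weight $1/2$ on itself and $1/2$ on the next agent. Again $n\|\rr\|^2=1$ and $\bar h=n-1$. The matrix $M$ is circulant, with singular values $n/\sin(\pi k/n)$ for $1\le k<n$. Thus
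\[
\chi=\frac1{n-1}\sum_{k=1}^{n-1}\frac1{\sin(\pi k/n)}\sim\frac2\pi\ln n,
\]
so the logarithm in Theorem~\ref{thm:value} cannot be removed. For $n=10$ and unknown topology, $C_S\approx238.7$. The corresponding bound for Algorithm~\ref{alg:return} at large amplitude is $\|\rr\|^2\|H\|_F^2=1140$, less than five times the optimum.

\emph{A fast but skewed network.} For $n\ge3$, let row $i$ of $W$ be
\[
\tfrac13\big(\one_i+\one_1+\one_{\min\{i+1,n\}}\big)^\top.
\]
Every row puts weight at least $1/3$ on agent~1. Each noiseless step therefore shrinks the spread of any vector by a factor of at most $2/3$, whatever $n$ is.

The balance equations give $r_i=2^{-i}$ for $i<n$ and $r_n=2^{1-n}$. Entry $(n,n)$ of \eqref{kac} then gives $H_{1n}=3(2^{n-1}-1)\ge2^n$. Since $\|\rr\|^2\ge1/4$ and $\bar h\ge H_{1n}/n^2$, Theorem~\ref{thm:value} yields
\begin{align*}
C_S&\ge4^{n-1}/n^3&&\text{(unknown topology)},\\
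C_S&\le\tfrac92n(n-1)&&\text{(known topology)}.
\end{align*}
For $n=30$, the first constant exceeds $10^{13}$ and the second is at most $3915$.

The exponential cost is also present at finite budgets. By Theorem~\ref{thm:finite}, a guarantee of error below $1/(1024n)$ near this network needs energy above $2\sigma^24^n/n$. The reason is that an undetected link of weight about $2^{-n}$ would change the correct gain of agent $n$ by a constant factor. Knowing the topology rules out such links in advance.

\section{Conclusion}\label{sec:conclusion}
We determined the transmit energy needed to learn the gradient scaling of a row-stochastic network through noisy mixing. Growing signals are unnecessary. The optimal error is $\sigma^2C_S(W)/E$, and a distributed algorithm with bounded signals attains it. For unknown topology, the constant is governed by the average hitting time, which can be exponentially larger than the mixing time that governs the noiseless case. For known topology it is polynomial in $n$ and the inverse link weights. A return-time recursion with the same message size as R-Xi-row already achieves the optimal order. Whether an equally simple recursion can achieve the optimal constant remains open.

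\appendices
\section{Proof of Proposition~\ref{prop:rxi}}\label{app:rxi}
\begin{proof}
Below, $c$ denotes positive constants that may change from line to line. Put $\Pi=I-\one\rr^\top$, $\mathbf g=H^\top\rr$ and $Z=-\Pi HR$. By \eqref{kac}, $(I-W)Z=\Pi$ and $(I-W)H\rr=0$. The second relation makes $H\rr$ a multiple of $\one$, so $Z\one=0$. Also $Z_{ii}=r_ig_i$. Define
\[
\Gamma_k=1+\sum_{l<k}\gamma_l,\quad V_k=\sum_{l<k}\lambda_l^2,\quad b_k=\frac{\gamma_k}{\lambda_k}.
\]
By \eqref{gains}, $b_k$ increases to infinity and $\epsilon_k=(b_k+\sqrt{V_k})/\Gamma_k$ tends to zero.

\textbf{Step 1:} Expansion of $Y_k$. From \eqref{rxi}, $\rr^\top Y_k=\Gamma_k\rr^\top+\bze_k^\top$, where $\bze_k=\sum_{l<k}\lambda_l\Xi_l^\top\rr$. The matrix $X_k=\Pi Y_k-b_kZ$ has its columns in $\rr^\perp$ and satisfies
\begin{align*}
X_{k+1}={}&\big((1-\lambda_k)I+\lambda_kW\big)X_k\\
&+(b_k-b_{k+1})Z+\lambda_k\Pi\Xi_k.
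\end{align*}
On $\rr^\perp$, the matrix $W$ has spectral radius less than one, so it contracts some norm by a factor $1-\varrho<1$. Let $x_k$ be the expected sum of these norms over the columns of $X_k$. Then $x_{k+1}\le(1-\varrho\lambda_k)x_k+\lambda_kd_k$, with
\[
d_k=\OO\Big(1+\frac{b_k}{(k+1)\lambda_k}\Big)=o(b_k).
\]
By induction, $x_k\le\max\{x_0,\max_{l<k}d_l/\varrho\}=o(b_k)$. Writing $o_{\PP}$ for smaller order in probability, we obtain
\[
Y_k=\one(\Gamma_k\rr+\bze_k)^\top+b_kZ+o_{\PP}(b_k).
\]

\textbf{Step 2:} The error. We have $\EE\|\bze_k\|^2=\OO(V_k)$, so $[Y_k]_{ii}$ exceeds the threshold with probability tending to one. It follows that
\[
nr_i\kappa_{i,k}=1+\frac{\one^\top\bze_k-[\bze_k]_i/r_i-b_kg_i}{\Gamma_k}+o_{\PP}(\epsilon_k).
\]
Hence $\sqrt{nD}=\Omega_k/\Gamma_k+o_{\PP}(\epsilon_k)$, where $\Omega_k=\|P(R^{-1}\bze_k+b_k\mathbf g)\|$.

The coordinates of $\bze_k$ are independent and centered, with variance a positive multiple of $V_k$ and fourth moment $\OO(V_k^2)$. Since $P\mathbf g\ne0$, we get $\EE\Omega_k^2\ge c(V_k+b_k^2)$ and $\EE\Omega_k^4=\OO((V_k+b_k^2)^2)$. By the Paley--Zygmund inequality, $\Omega_k/\Gamma_k\ge c\epsilon_k$ with probability bounded away from zero. So $\EE D\ge c\epsilon_k^2$ for large $k$.

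\textbf{Step 3:} The energy. Using $V_k\ge k\lambda_k^2$ and $\gamma_k\ge c\Gamma_k/k$,
\[
\epsilon_k^2\ge\frac{b_k\sqrt{V_k}}{\Gamma_k^2}\ge\frac{\gamma_k\sqrt k}{\Gamma_k^2}\ge\frac c{\sqrt k\,\Gamma_k}.
\]
Finally, $\rr^\top\EE Y_l=\Gamma_l\rr^\top$ implies $\EE\|Y_l\|_F^2\ge\Gamma_l^2$. Thus $E_k\ge ck\Gamma_k^2$, and the claim follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:pert}}\label{app:pert}
\begin{proof}
The eigenvalue one of $W_0$ is simple. So $\rr$ is unique, positive and smooth near $W_0$. The matrix $\LL$ has constant rank there, so $M$ is smooth too.

a) The vector $R\kk$ is a multiple of $e^{\mathbf x}$. We have $Pe^{\mathbf x}=\mathbf x+\OO(\|\mathbf x\|^2)$ and $\|e^{\mathbf x}\|^2=n+\OO(\|\mathbf x\|)$. Substitute these in \eqref{loss}.

b) We have $(R^{-1}\rr')^\top\LL=\rr'^\top(I-W)=\rr'^\top\Delta$. Multiplying by $M$ gives $PR^{-1}\rr'=M^\top\Delta^\top\rr'$. Since $R^{-1}\rr'=\one+\OO(\|\Delta\|)$, the expansion of $\psi$ follows. Then apply a) with $\mathbf x=\psi(W)-\psi(W')$.

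c) The first claim follows from
\[
M'=M\LL M'=M\big(I+\LL(M'-M)\big).
\]
It implies the second, because $n\Phi_W(G)=\sum_i\|(G_i^+)^{1/2}r_iM\|_F^2$. The range of $G_i^+$ lies in $\one^\perp$, so $(G_i^+)^{1/2}=(G_i^+)^{1/2}M\LL$. Hence $\tr G_i^+\le\|\LL\|^2\|(G_i^+)^{1/2}M\|_F^2$, which gives the third.
\end{proof}

\section{Proof of Lemma~\ref{lem:vt}}\label{app:vt}
\begin{proof}
Fix a protocol with energy at most $E$ on $\BB_\rho$.

\textbf{Step 1:} Reduction to quadratic loss. Let $\kk^0$ be the exact gains for $W_0$, and let $\epsilon^2=\max_{W\in\BB_\rho}D(\kk^0,W)=\OO(\rho^2)$. If the output has $D(\kk,W)>\epsilon^2$ for every $W\in\BB_\rho$, replace it by $\kk^0$. This increases the error at no point of $\BB_\rho$.

After this change, there are always $W'\in\BB_\rho$ and $c$ with $|cr_i'\kappa_i-1|\le\sqrt n\,\epsilon$ for all $i$. For small $\rho$, the entries of $\kk$ thus share a sign, which we may take to be positive. Moreover, $P\log(R\kk)=\OO(\rho)$ for every $W\in\BB_\rho$. With $\hat\psi=-P\log\kk$, Lemma~\ref{lem:pert}a) gives
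\begin{equation}\label{quad}
D(\kk,W)\ge(1-\OO(\rho))\,\tfrac1n\|\hat\psi-\psi(W)\|^2,
\end{equation}
and $\hat\psi$ is bounded.

\textbf{Step 2:} The information in the receptions. Parametrize $W$ by $\theta=W-W_0$, whose $i$th row lies in the range of $P_i$. In this Euclidean space $\BB_\rho$ has nonempty interior, as one sees by mixing each row slightly with the uniform distribution on $S_i$. Let $\theta$ have a prior density $\pi$ that is the square of a smooth function with compact support in this interior. Its Fisher information matrix satisfies $I_\pi\preceq c_\pi I$ for some $c_\pi\in(0,\infty)$ independent of $E$.

Given the seed, the joint density of $\theta$ and the receptions is
\[
p=\pi(\theta)\prod_{t,i}\phi(\hat u_{i,t}-\mathbf w_i^\top\uu_t).
\]
Here $\uu_t$ is a function of the seed and earlier receptions only. The score $\mathbf s=\nabla_\theta\log p$ is the sum of $\nabla\log\pi$ and a vector whose $i$th block is
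\[
-\sum_t\frac{\phi'}{\phi}(e_{i,t})\,P_i\uu_t.
\]
The factors $(\phi'/\phi)(e_{i,t})$ are independent and centered, with variance $J$. Those at time $t$ are independent of $\theta$, the seed and all earlier noise. All cross terms therefore vanish, and
\[
\EE\,\mathbf s\mathbf s^\top=I_\pi+J\bigoplus_iP_i\bar GP_i,\qquad\bar G=\EE\sum_t\uu_t\uu_t^\top.
\]
Put $G=\bar G+(c_\pi/J)I$ and $\mathcal I=J\bigoplus_iG_i$. Then $\mathcal I$ is invertible on the parameter space, $\EE\,\mathbf s\mathbf s^\top\preceq\mathcal I$, and $\tr G\le E+nc_\pi/J$.

\textbf{Step 3:} The van Trees argument \cite{gill}. The density $p$ is continuously differentiable and compactly supported in $\theta$, and its gradient vanishes wherever $p=0$. Integration by parts in $\theta$ gives
\[
\EE\big[(\hat\psi-\psi)\mathbf s^\top\big]=A,\qquad A=\EE\,\frac{\partial\psi}{\partial\theta}.
\]
Expanding $\EE\|\hat\psi-\psi-A\mathcal I^{-1}\mathbf s\|^2\ge0$ yields
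\[
\EE\|\hat\psi-\psi\|^2\ge\tr(A\mathcal I^{-1}A^\top).
\]
By Lemma~\ref{lem:pert}b), the $i$th block of $A$ is $A_i^\top$, where $A_i=\EE[r_iM]$. By Lemma~\ref{lem:pert}c), $A_i=r_i(W_0)M(W_0)(I+\OO(\rho))$. Therefore
\begin{align*}
\tfrac1n\EE\|\hat\psi-\psi\|^2&\ge\frac1{nJ}\sum_i\|(G_i^+)^{1/2}A_i\|_F^2\\
&\ge(1-\OO(\rho))\frac{\Phi_{W_0}(G)}J\\
&\ge(1-\OO(\rho))\frac{C_S(W_0)}{JE+nc_\pi}.
\end{align*}
The largest error on $\BB_\rho$ is at least its average under $\pi$, so \eqref{quad} finishes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:weak}}\label{app:weak}
\begin{proof}
For $z>0$, let
\[
K=z(zI+\LL)^{-1}=\int_0^\infty ze^{-zx}e^{-x\LL}\,dx.
\]
The matrix $\LL$ has nonpositive off-diagonal entries and zero row and column sums. Hence $K$ is doubly stochastic. We first prove
\begin{equation}\label{diag}
K_{ij}\le K_{jj}\le\frac1n+2zM_{jj}\quad\text{for all }i,j.
\end{equation}
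The second inequality is a resolvent analogue of Lorden's renewal inequality \cite{lorden}.

\textbf{Step 1:} A formula for $K_{jj}$. Let $B$ be $\LL$ with row and column $j$ deleted. By irreducibility, $B$ is a nonsingular M-matrix, so $e^{-xB}$ is nonnegative and decays exponentially. Also $B\one\ge0$ and $\one^\top B\ge0$. Define $\omega(x)=\frac1n\one^\top e^{-xB}\one$. Then
\[
\omega(0)=1-\tfrac1n,\qquad\omega''(x)=\tfrac1n\one^\top Be^{-xB}B\one\ge0.
\]

Let $\mathbf k$ be column $j$ of $K$ without its $j$th entry. The rows other than $j$ of $(zI+\LL)K\one_j=z\one_j$ read $(zI+B)\mathbf k=K_{jj}B\one$. Thus
\[
\mathbf k=K_{jj}\big(\one-z(zI+B)^{-1}\one\big)\le K_{jj}\one,
\]
which is the first inequality in \eqref{diag}. Since the column sums to one,
\begin{equation}\label{Kjj}
\frac1{nK_{jj}}=1-z\int_0^\infty e^{-zx}\omega(x)\,dx.
\end{equation}
Next, $\mathbf v=M_{jj}\one-M\one_j$ vanishes at $j$ and satisfies $\LL\mathbf v=\frac1n\one-\one_j$. Its other entries therefore form $\frac1nB^{-1}\one$. Summing them gives $\int_0^\infty\omega=nM_{jj}$.

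\textbf{Step 2:} Convexity. Integration by parts gives $\int_0^\infty y\omega''(y)\,dy=\omega(0)$ and $\int_0^\infty y^2\omega''(y)\,dy=2\int_0^\infty\omega$. So there is a random variable $X$ with density $y\omega''(y)$ on $(0,\infty)$ and an atom of mass $1/n$ at zero, and $\EE X=2nM_{jj}$. Substituting $\omega(x)=\int_x^\infty(y-x)\omega''(y)\,dy$ in \eqref{Kjj} yields
\[
\frac1{nK_{jj}}=\EE\frac{1-e^{-zX}}{zX}\ge\EE\frac1{1+zX}\ge\frac1{1+2znM_{jj}}.
\]
The first quotient inside the expectation is read as one at $X=0$. The two inequalities follow from $e^y\ge1+y$ and from Jensen's inequality. This proves \eqref{diag}.

\textbf{Step 3:} Counting singular values. By \eqref{diag} and the unit column sums,
\[
\|K\|_F^2\le\sum_jK_{jj}\le1+2z\tr M.
\]
The decomposition $K=\frac1n\one\one^\top+KP$ is orthogonal, so $\|KP\|_F^2\le2z\tr M$.

Now take $z=1/s_k$. There is a $k$-dimensional subspace of $\one^\perp$ on which $\|\LL\mathbf x\|\le z\|\mathbf x\|$. Its image under $K^{-1}=I+\LL/z$ is a $k$-dimensional subspace of $\one^\perp$ on which $\|K\mathbf y\|\ge\frac12\|\mathbf y\|$. Hence
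\[
\frac k4\le\|KP\|_F^2\le\frac{2\tr M}{s_k},
\]
which is the claim.
\end{proof}

\end{document}
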